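\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\begin{document}

\title{Time Segmented Beamforming: A Counterexample and a Short Proof of a Corrected Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When interferers come and go, an adaptive beamformer must decide how much of the past to keep. The Online Segmented Beamformer of Mittal, Corey, Cuji, Buck, and Singer makes this decision greedily, and its main theorem asserts logarithmic regret against the best segmentation in hindsight. This paper shows that the theorem is false as stated. For every positive penalty, diagonal loading, and minimum segment length, a bounded periodic input causes linear regret although the optimal partition has one segment. The paper then gives short, self-contained proofs of two corrected statements. If the same Capon filters are averaged instead of selected greedily, the output power obeys a bound of the asserted form, with the logarithm scaled by the largest per-snapshot loss. No causal beamformer can avoid such a scale factor. For the unmodified algorithm, the internal cost obeys a similar bound once each false alarm is charged as an extra segment.
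\end{abstract}

\section{Introduction}

An adaptive beamformer combines the channels of a sensor array so that a target passes unchanged while interference is rejected. Capon's method \cite{capon} does this by minimizing output power under a unit-gain constraint. Its weights depend on a sample covariance matrix, and in a changing scene that matrix is useful only if it is formed from the right stretch of past data.

Mittal et al.\ \cite{source} choose this stretch by temporal segmentation, building on Bellman's segmented least squares \cite{bellman} and its sequential version \cite{osrls}. Their Online Segmented Beamformer (OSB) runs one Capon filter for each candidate start time and commits irrevocably to a later start when its score is better. Theorem 1 of \cite{source} asserts that, on an individual sequence of $T$ snapshots of dimension $p$,
\begin{multline}
L_{Alg}(T)-L_{Batch}(\mathcal P^*)\\
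\le K\Big(\max(C,\tau L_{max})+\frac p2\ln\frac TK+\Gamma\Big).
\label{eq:claim}
\end{multline}
Here $\mathcal P^*$ is the optimal partition, $K$ its number of segments, $C$ the segment penalty, $\tau$ the minimum segment length, $L_{max}$ a per-snapshot loss bound, and $\Gamma$ a constant.

No proof of \eqref{eq:claim} for the OSB, simple or otherwise, is possible, because the inequality is false. Theorem 1 below gives a counterexample that covers both the pseudocode and the recursion analyzed in \cite{source}. The positive results of this paper therefore concern corrected statements.

Theorem 2 is the main one. It replaces greedy selection by an average of the same filters and bounds the output power, against every partition, with regret $K\big((p+4)L_{max}\ln(T/K)+\Gamma\big)$. For $p\ge2$ and $L_{max}\le1/6$ this implies \eqref{eq:claim} for the modified beamformer. Proposition 1 shows that some restriction on scale is necessary for every causal beamformer. Theorem 3 gives a valid bound for the cost recursion of the OSB itself. The proof of Theorem 2 consists of two telescoping estimates, and it needs neither the case analysis nor the appeal to stochastic complexity in \cite{source}.

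The tools behind the positive results are established ones. Weighting all restart histories goes back to Willems \cite{willems}; see also Herbster and Warmuth \cite{herbster}. The closest earlier work is that of Kozat and Singer \cite{kozat}, who used this idea to compete with switching linear predictors, and Theorem 2 is a beamforming counterpart of their result. The weighting by segment length is an instance of the run-length model described by Koolen and de Rooij \cite{koolen}, and the concavity step is that of Kivinen and Warmuth \cite{kivinen}. Lemma 1 is a constrained form of the ridge regression bound in \cite{azoury,zhdanov}, and Proposition 1 follows Vovk's lower-bound argument \cite{vovk}. The contributions here are the counterexample, the false-alarm bound, and a direct derivation for Capon filters. None of the cited results is assumed in the proofs.

\section{Signal Model}

The snapshots $\bx[1],\dots,\bx[T]\in\mathbb R^p$ form an arbitrary deterministic sequence, and $\bnu\ne\mathbf 0$ is the steering vector. A weight vector $\bw$ is \emph{distortionless} if $\bw^\top\bnu=1$. A beamformer is \emph{causal} if the weights producing its output $z[t]$ depend only on $\bx[1],\dots,\bx[t-1]$.

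The batch error of an interval is
\begin{equation}
E^*_{a,b}=\min_{\bw^\top\bnu=1}\sum_{t=a}^b(\bw^\top\bx[t])^2 .
\end{equation}
A partition $\mathcal P$ of $[1,T]$ into segments $[a_k,b_k]$ of lengths $n_k$, $1\le k\le K$, has penalized cost
\begin{equation}
L_{Batch}(\mathcal P)=\sum_{k=1}^K\big(C+E^*_{a_k,b_k}\big).
\end{equation}
The optimal partition $\mathcal P^*$ minimizes this cost.

\section{Capon Beamformer}

Fix a diagonal loading $\delta>0$. For $t\ge i-1$, the filter started at time $i$ has the state
\begin{equation}
\bS_{i,t}=\delta\mathbf I+\sum_{u=i}^t\bx[u]\bx[u]^\top,\quad
\bw_{i,t}=\frac{\bS_{i,t}^{-1}\bnu}{\bnu^\top\bS_{i,t}^{-1}\bnu}.
\end{equation}
Thus $\bw_{i,t}$ minimizes $\bw^\top\bS_{i,t}\bw$ over distortionless $\bw$. The causal output of this filter is $z_i[t]=\bw_{i,t-1}^\top\bx[t]$. Its power can be accumulated before or after each update:
\begin{equation}
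e_{a,b}=\sum_{t=a}^b z_a[t]^2,\qquad
J_{a,b}=\sum_{t=a}^b(\bw_{a,t}^\top\bx[t])^2 .
\end{equation}
Empty sums are zero.

\section{Segmented Beamforming}

\subsection{Online Segmented Beamformer}

The OSB keeps an anchor $c$, initially $1$, and a potential $E$ with $E(0)=0$. At step $t$ it outputs $z[t]=z_c[t]$, scores each start $i\in[c,t]$, and sets $E(t)$ to the least score. If the earliest minimizer exceeds $c+\tau$, it becomes the new anchor. Three scores occur in \cite{source}:
\begin{align*}
\text{Rule I:}\quad & E(i-1)+C+e_{i,t},\\
\text{Rule II:}\quad & E(i-1)+C+J_{i,t},\\
\text{Rule III:}\quad & E(c-1)+C+e_{c,i-1}+e_{i,t}.
\end{align*}
Rule III is the potential displayed in Section VI of \cite{source}. Rule I is the form used in the proof there, which identifies $E(c-1)+e_{c,i-1}$ with $E(i-1)$. Rule II is the pseudocode, Algorithm 6. (A comment in that pseudocode exempts the current segment from $C$, but the instruction itself and the proof both charge it.)

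In \cite{source}, $L_{Alg}(T)$ denotes both $E(T)$ and the realized power $\sum_t z[t]^2$. These can differ, so the counterexample treats both.

\subsection{Averaged Segmented Beamformer}

The Averaged Segmented Beamformer (ASB), Algorithm \ref{alg:asb}, gives each filter a positive mass and outputs the weighted mean. A filter loses mass according to its output power. After its $j$th snapshot it also gives a fraction $1/(j+1)$ of its mass to the filter about to start.

\begin{algorithm}[ht]
\caption{Averaged Segmented Beamformer (ASB)}\label{alg:asb}
\begin{algorithmic}[1]
\Require Steering vector $\bnu$, loading $\delta$, loss bound $L$
\State $\eta\gets1/(2L)$, \ $m_1\gets1$
\For{$t=1$ \textbf{to} $T$}
  \State $\bw\gets\sum_{i\le t}m_i\bw_{i,t-1}\big/\sum_{i\le t}m_i$
  \State $z[t]\gets\bw^\top\bx[t]$, \ $m_{t+1}\gets0$
  \For{$i=1$ \textbf{to} $t$}
    \State $m_i\gets m_i\exp(-\eta z_i[t]^2)$
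    \State Move mass $m_i/(t-i+2)$ from $m_i$ to $m_{t+1}$
    \State Update $\bw_{i,t-1}$ to $\bw_{i,t}$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The ASB is causal, and it is distortionless because its weights are a convex combination of distortionless vectors. It does not use $T$, $K$, $C$, or $\tau$, but it does require the loss bound $L$ defined below. With rank-one updates, step $t$ takes $O(tp^2)$ operations, as it does for an OSB whose anchor has not moved.

\section{Theoretical Analysis}

\subsection{Problem Setup}

The constants $L_{max}$ and $\Gamma$ are not specified precisely in \cite{source}. Here $L=L_{max}>0$ and $X$ are any bounds with
\begin{equation}
z_i[t]^2\le L,\qquad\|\bx[t]\|\le X\qquad(1\le i\le t\le T).
\end{equation}
For the partition under comparison, $W$ bounds the norm of some minimizer of each $E^*_{a_k,b_k}$. The initialization constant is
\begin{equation}
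\Gamma_0=\delta W^2+pL\ln\Big(1+\frac{X^2}{p\delta}\Big).
\end{equation}
In the counterexample $L$, $X$, and $W$ do not depend on $T$, so no choice of $\Gamma$ in terms of them rescues \eqref{eq:claim}.

\subsection{Failure of the Stated Bound}

\textbf{Theorem 1 (Linear Regret of the OSB).}
\textit{Let $C,\delta>0$, $p\ge2$, and $\bnu=(1,0,\dots,0)^\top$. Let $\tau\ge0$ be an integer and put $r=\tau+1$. There is a periodic snapshot sequence such that, for every multiple $T>80r$ of $4r$, the optimal partition has one segment and, under each of Rules I--III,}
\begin{equation}
\min\Big\{E(T),\sum_{t=1}^Tz[t]^2\Big\}-L_{Batch}(\mathcal P^*)
\ge C\Big(\frac{T}{11r}-1\Big).
\label{eq:linear}
\end{equation}

\textbf{Proof.}
Multiplying the snapshots by $\lambda$, and $C$ and $\delta$ by $\lambda^2$, multiplies all costs by $\lambda^2$ and changes no decision. Hence assume $C=2.1$. First let $\tau=0$, and take
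\begin{equation}
\bx[t]=(s_t,\sqrt\delta,0,\dots,0)^\top,
\label{eq:signs}
\end{equation}
where the signs $s_t$ repeat the pattern $+1,+1,-1,-1$.

A filter that has seen $n$ snapshots with sign sum $\sigma$ has weights $(1,-\theta/\sqrt\delta,0,\dots,0)^\top$, where $\theta$ minimizes $\theta^2+\sum_u(s_u-\theta)^2$. Its response to a snapshot of sign $s$ is therefore
\begin{equation}
s-\frac{\sigma}{n+1}.
\label{eq:response}
\end{equation}
In particular, $L=4$ is a valid loss bound.

\subsubsection{The Optimal Partition}
An interval of length $n$ has batch error $n-\sigma^2/n$, and $\sigma^2/n\le\min(2,4/n)$. The single segment costs $T+2.1$, attained at $\bw=\bnu$. A partition into $K\ge2$ segments has a segment of length at least $T/K$, so it costs at least
\[
T+2.1K-2(K-1)-4K/T.
\]
The excess over $T+2.1$ is at least $(K-1)(0.1-8/T)>0$. Thus the single segment is optimal.

\subsubsection{Rules I and II}
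Let $f_n$ and $g_n$ be the costs of the first $n$ snapshots from an odd and an even start. Up to an overall sign, these starts see $+,+,-,-$ and $+,-,-$. Equation \eqref{eq:response} gives
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccccccc}
\toprule
 & $f_1$ & $f_2$ & $f_3$ & $f_4$ & $g_1$ & $g_2$ & $g_3$\\
\midrule
$e$ & $1$ & $\frac54$ & $\frac{145}{36}$ & $\frac{805}{144}$ & $1$ & $\frac{13}4$ & $\frac{17}4$\\
$J$ & $\frac14$ & $\frac{13}{36}$ & $\frac{277}{144}$ & $\frac{421}{144}$ & $\frac14$ & $\frac54$ & $\frac{29}{16}$\\
\bottomrule
\end{tabular}
\end{center}
Put $\beta=C+f_2$. For every odd $c$, we claim that after step $c+1$ the anchor is $c$ and
\[
E(c+1)=E(c-1)+\beta,\qquad\Delta:=E(c)-E(c-1)\ge\tfrac32.
\]
For $c=1$ this holds because $\Delta=C+f_1$ and a second segment would cost at least $2C>\beta$. Assume it for $c$. The scores at the next two steps, less $E(c-1)+C$ and rounded to two decimals, are
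\begin{center}
\begin{tabular}{cclrr}
\toprule
Step & Start & Score & Rule I & Rule II\\
\midrule
$c+2$ & $c$   & $f_3$        & $\mathbf{4.03}$ & $\mathbf{1.92}$\\
      & $c+1$ & $\Delta+g_2$ & $\ge4.75$ & $\ge2.75$\\
      & $c+2$ & $\beta+f_1$  & $4.35$ & $2.71$\\
\midrule
$c+3$ & $c$   & $f_4$        & $5.59$ & $2.92$\\
      & $c+1$ & $\Delta+g_3$ & $\ge5.75$ & $\ge3.31$\\
      & $c+2$ & $\beta+f_2$  & $\mathbf{4.60}$ & $\mathbf{2.82}$\\
      & $c+3$ & $C+f_3+g_1$  & $7.13$ & $4.27$\\
\bottomrule
\end{tabular}
\end{center}
The anchor stays at step $c+2$ and moves to $c+2$ at the end of step $c+3$. Moreover, $E(c+3)=E(c+1)+\beta$, and the new $\Delta$ is $f_3-f_2\in\{25/9,\,25/16\}$. This proves the claim. The outputs at these two steps come from filter $c$ and have total power $25/9+25/16>3$.

\subsubsection{Rule III}
Use the row for $e$, and let the anchor $c$ be odd. At step $c+1$ it stays, since $f_2<f_1+g_1$, and $E(c+1)=E(c-1)+\beta$. At step $c+2$ it moves to $c+2$, since $f_2+f_1<\min(f_3,f_1+g_2)$. The outputs at steps $c+2$ and $c+3$ have total power $25/9+1/4>3$.

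\subsubsection{Synthesis}
Under every rule, $E(T)=\beta T/2\ge1.2T$ and $\sum_tz[t]^2\ge3(T/2-1)\ge1.2T$. Subtracting $T+2.1$ leaves at least $0.2T-2.1\ge C(T/11-1)$.

For general $\tau$, precede each snapshot by $\tau$ zero snapshots, forming groups of length $r$. A zero snapshot changes no filter and no interval cost. At such a step the anchor remains the earliest minimizer, and under Rules I and II the value of $E$ does not decrease. Hence no start within a group scores below the first index of that group, which wins ties. The run above is reproduced group by group, and each anchor move has length $2r>\tau$. Finally, a partition of the padded record induces one of the original record, apart from all-zero segments that only add penalties. The single segment remains optimal, and \eqref{eq:linear} follows. \hfill$\square$

\medskip
With $K=1$, the right side of \eqref{eq:claim} is $O(\ln T)$, so \eqref{eq:linear} contradicts it. The argument in \cite{source} breaks in its second scenario. It opens a segment at $u+1$ without paying $C$, and it uses $e_{a,b}\ge e_{a,u}+e_{u+1,b}$. That inequality holds for batch errors but not for sequential ones: above, $e_{1,2}=5/4$ while $e_{1,1}+e_{2,2}=2$.

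\subsection{Regret Bound Derivation}

Both corrected bounds rest on one estimate for a single filter.

\textbf{Lemma 1 (Learning Cost).}
\textit{If $\bw$ is distortionless, $\|\bw\|\le W$, and $n=b-a+1\ge1$, then}
\begin{equation}
\max(e_{a,b},J_{a,b})\le\sum_{t=a}^b(\bw^\top\bx[t])^2+pL\ln n+\Gamma_0 .
\end{equation}

\textbf{Proof.}
Drop the index $a$ and put $\mu_t=\bw_t^\top\bS_t\bw_t$. At step $t$ write $\bx=\bx[t]$, $\bh=\bw_t-\bw_{t-1}$, and $q=\bx^\top\bS_{t-1}^{-1}\bx$. The vector $\bh$ is orthogonal to $\bnu$, and hence to $\bS_{t-1}\bw_{t-1}$. Therefore
\begin{equation}
\mu_t-\mu_{t-1}=(\bw_t^\top\bx)^2+\bh^\top\bS_{t-1}\bh .
\label{eq:increment}
\end{equation}
Since $z_a[t]=\bw_t^\top\bx-\bh^\top\bx$, Cauchy--Schwarz gives $z_a[t]^2\le(1+q)(\mu_t-\mu_{t-1})$. Using $q/(1+q)\le\ln(1+q)$ and $1+q=\det\bS_t/\det\bS_{t-1}$,
\[
z_a[t]^2\le\frac{z_a[t]^2+Lq}{1+q}
\le\mu_t-\mu_{t-1}+L\ln\frac{\det\bS_t}{\det\bS_{t-1}} .
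\]
By \eqref{eq:increment}, the last expression also bounds $(\bw_t^\top\bx)^2$. Summing over $t$ bounds both $e_{a,b}$ and $J_{a,b}$ by $\mu_b+L\ln\det(\bS_b/\delta)$. Now
\[
\mu_b\le\bw^\top\bS_b\bw\le\sum_{t=a}^b(\bw^\top\bx[t])^2+\delta W^2,
\]
and the arithmetic--geometric mean inequality for the eigenvalues gives
\[
\det(\bS_b/\delta)\le\Big(1+\frac{nX^2}{p\delta}\Big)^p\le n^p\Big(1+\frac{X^2}{p\delta}\Big)^p .
\]
Combining these bounds proves the lemma. \hfill$\square$

\medskip
\textbf{Theorem 2 (Corrected Universal Regret Bound).}
\textit{For every $T$ and every partition of $[1,T]$ into $K$ segments, the ASB output satisfies}
\begin{equation}
\sum_{t=1}^Tz[t]^2-\sum_{k=1}^KE^*_{a_k,b_k}
\le K\Big((p+4)L\ln\frac TK+\Gamma\Big),
\label{eq:main}
\end{equation}
\textit{where $\Gamma=\Gamma_0+2L\ln2$.}

\textbf{Proof.}
Let $M_t$ be the total mass at the beginning of step $t$, and let $B_i$ be the mass with which filter $i$ starts. Thus $M_1=B_1=1$.

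\subsubsection{Upper Bound on the Mass}
The function $y\mapsto\exp(-\eta y^2)$ is concave on $y^2\le1/(2\eta)=L$, and $z[t]$ is the weighted mean of the $z_i[t]$. Transfers preserve the total mass, so Jensen's inequality gives
\[
M_{t+1}=\sum_{i\le t}m_i\exp(-\eta z_i[t]^2)\le M_t\exp(-\eta z[t]^2).
\]
Hence $B_{T+1}\le M_{T+1}\le\exp(-\eta\sum_tz[t]^2)$.

\subsubsection{Lower Bound on the Mass}
Let $n=b-a+1$. Through its first $n-1$ transfers, filter $a$ keeps the fraction $\frac12\cdot\frac23\cdots\frac{n-1}n=\frac1n$. It then gives the fraction $\frac1{n+1}$ to filter $b+1$. Including the loss factors,
\begin{equation}
B_{b+1}\ge B_a\,\frac{\exp(-\eta e_{a,b})}{n(n+1)}\ge B_a\,\frac{\exp(-\eta e_{a,b})}{2n^2}.
\label{eq:chain}
\end{equation}

\subsubsection{Synthesis}
Chain \eqref{eq:chain} along the partition, compare with the upper bound on $B_{T+1}$, and take logarithms:
\[
\sum_{t=1}^Tz[t]^2\le\sum_{k=1}^K\big(e_{a_k,b_k}+4L\ln n_k+2L\ln2\big).
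\]
Lemma 1 gives $e_{a_k,b_k}\le E^*_{a_k,b_k}+pL\ln n_k+\Gamma_0$, and concavity gives $\sum_k\ln n_k\le K\ln(T/K)$. \hfill$\square$

\medskip
If $p\ge2$ and $L\le1/6$, then $(p+4)L\le p/2$. In that case \eqref{eq:main} implies \eqref{eq:claim} for the realized power of the ASB, for all $C,\tau\ge0$. Neither the term $\max(C,\tau L_{max})$ nor the penalty $KC$ in $L_{Batch}$ is needed.

\subsection{The Unmodified Algorithm}

Fix a partition. Suppose the OSB moves its anchor at the end of step $u$, and $u$ lies in the segment $[a_k,b_k]$. Call the move a \emph{false alarm} if $u<b_k$ and the new anchor exceeds $a_k$.

\textbf{Theorem 3 (Regret with False Alarms).}
\textit{Under Rule I or II, if the OSB raises $N$ false alarms relative to a partition $\mathcal P$ with $K$ segments, then}
\begin{multline}
E(T)-L_{Batch}(\mathcal P)\\
\le NC+(K+N)\Big(pL\ln\frac{T}{K+N}+\Gamma_0\Big).
\end{multline}

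\textbf{Proof.}
Cut the segments after each step at which a false alarm occurs, obtaining $K+N$ pieces. Let $[a,b]$ be a piece of $[a_k,b_k]$. An anchor chosen before step $a$ is less than $a$. An anchor chosen at a step in $[a,b-1]$ is not a false alarm, so it is at most $a_k\le a$. The initial anchor is also at most $a$. Thus $a$ is a candidate at step $b$, and
\[
E(b)\le E(a-1)+C+\max(e_{a,b},J_{a,b}).
\]
Apply Lemma 1 with the optimal weights of $[a_k,b_k]$, sum over the pieces, and use the concavity of the logarithm. \hfill$\square$

\medskip
For $N=0$ and $L\le1/2$, this is \eqref{eq:claim} with $L_{Alg}(T)=E(T)$. In Theorem 1, both $N$ and the regret grow linearly in $T$, so a term linear in $N$ cannot be avoided. Theorem 3 concerns the potential only and makes no claim about the realized power.

\subsection{Necessity of the Scale Factor}

\textbf{Proposition 1.}
\textit{Let $p=2$, $\bnu=(1,0)^\top$, and $A,\delta>0$. For every causal distortionless beamformer and every $T$, there are signs $s_t$ such that the snapshots $\bx[t]=(As_t,\sqrt\delta)^\top$ give}
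\begin{equation}
\sum_{t=1}^Tz[t]^2-E^*_{1,T}\ge\frac{2A^2}{3}\ln\frac{T+2}{2}.
\end{equation}

\textbf{Proof.}
Draw $\theta$ uniformly from $[-1,1]$, and then draw independent signs with mean $\theta$. The output has the form $z[t]=A(s_t-\hat\theta_t)$, where $\hat\theta_t$ depends only on earlier signs. Hence
\[
\mathbb E\,z[t]^2=A^2\,\mathbb E(s_t-\theta)^2+A^2\,\mathbb E(\theta-\hat\theta_t)^2 .
\]
The number $j$ of plus signs before time $t$ is uniform on $\{0,\dots,t-1\}$. Given the past, $(1+\theta)/2$ has the $\mathrm{Beta}(j+1,t-j)$ distribution. Averaging its variance gives
\[
\mathbb E(\theta-\hat\theta_t)^2\ge\frac4t\sum_{j=0}^{t-1}\frac{(j+1)(t-j)}{(t+1)^2(t+2)}=\frac{2}{3(t+1)} .
\]
Since $E^*_{1,T}\le A^2\sum_t(s_t-\theta)^2$, the expected regret is at least $\frac23A^2\sum_{t=1}^T\frac1{t+1}\ge\frac23A^2\ln\frac{T+2}2$. Some sign sequence has at least the expected regret. \hfill$\square$

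\medskip
On these sequences $L=4A^2$ is valid, as in \eqref{eq:response}, and $X^2=A^2+\delta$ and $W^2=1+A^2/\delta$ do not depend on $T$. The regret against one segment is thus at least $(L/6)\ln(T/2)$. For $L>6$, no causal distortionless beamformer attains the coefficient $p/2=1$ against all partitions.

\section{Conclusion}

The logarithmic regret bound asserted for the Online Segmented Beamformer does not hold. A periodic input makes the algorithm restart indefinitely, and each restart adds a fixed amount of regret. Charging these restarts gives a valid bound on its cost recursion. Averaging the same bank of Capon filters gives the intended guarantee for the realized output power, with regret of order $KpL_{max}\ln(T/K)$ plus a constant per segment. That guarantee requires a known loss bound, and its proof needs only a determinant estimate for one filter and a mass estimate for the bank.

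\end{document}
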